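# The Lovász $\vartheta$ function, SVMs and spanning subgraphs: a tight $\sqrt n$ gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lovász $\vartheta$ function is the least value of a one-class SVM over all orthogonal labellings of a graph. Jethava et al. avoid this optimization by fixing the **LS** labelling $\mathbf I+\mathbf A/\rho$, which loses only a constant factor on $G(n,1/2)$. The **LS** labelling of any spanning subgraph is also admissible, and we determine what this freedom is worth in the worst case. Every graph on $n$ vertices has a spanning subgraph whose **LS** labelling has SVM value at most $34\sqrt n\,\vartheta$. We construct graphs on which every spanning subgraph and every $\rho$ give $\Omega(\sqrt n)\,\vartheta$. The worst-case ratio is therefore $\Theta(\sqrt n)$, compared with $\Theta(n)$ when no edge is deleted and $o(\sqrt n)$ for arbitrary nonnegative labellings. We also give tight worst-case bounds for two versions of the Multiple Kernel Learning relaxation of common orthogonal labelling.

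## 1 Introduction

Jethava, Martinsson, Bhattacharyya and Dubhashi [12] showed that the Lovász $\vartheta$ function [14] is the optimum of a kernel learning problem for the one-class SVM. Their algorithms use only **LS** labellings and convex combinations of them. In this paper we ask how far such labellings can be pushed on arbitrary graphs. The **LS** labelling of a spanning subgraph of $G$ is a valid labelling of $G$, so one may delete edges before calling the SVM solver. The Multiple Kernel Learning (MKL) formulation of [12] already relies on this fact. We find the worst-case accuracy of the best subgraph up to a constant factor.

### 1.1 Contributions

Let $\beta(G)$ be the least SVM value of an **LS** labelling of a spanning subgraph of $G$. Let $\vartheta^+(G)$ be the least SVM value of an entrywise nonnegative labelling.

**1.** Every graph on $n$ vertices satisfies $\beta\le34\sqrt{n\vartheta^+}\le34\sqrt n\,\vartheta$ (Section 2). This is an existence result and does not supply a fast algorithm for finding the subgraph.

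**2.** For each fixed $j\ge2$ we construct arbitrarily large graphs with $\vartheta=\Theta(n^{j/(2j+1)})$ and $\vartheta^+=\Theta(\vartheta^2)$. Thus the inequality $\vartheta^+\le\vartheta^2$ is tight, up to a constant depending on $j$, at exponents arbitrarily close to $1/2$ (Section 3).

**3.** Our main result is the matching lower bound (Section 4), which gives
$$\max_{|V(G)|=n}\ \frac{\beta(G)}{\vartheta(G)}=\Theta(\sqrt n).$$
Nonnegativity alone cannot account for this, because $\vartheta^+/\vartheta=o(\sqrt n)$.

**4.** In the range $\vartheta^+=\Omega(\sqrt n)$, the bound $O(\sqrt{n\vartheta^+})$ remains optimal even if MKL may combine any number of subgraphs. When $M$ graphs with union $G$ are prescribed and their labellings are unrestricted, MKL achieves $n^{1-1/M}\vartheta(G)^{1/M}$, and equality can hold (Section 5).

**Notation** We write $\mathbf e$ for the all-ones vector, $\mathbf J=\mathbf e\mathbf e^\top$, and $\circ$ for the entrywise product. Matrix norms are spectral norms. The set $\mathcal K(G)$ of *labellings* consists of the positive semidefinite matrices with unit diagonal that vanish at distinct nonadjacent vertices. Its entrywise nonnegative members form $\mathcal K^+(G)$. The SVM value is
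$$\omega(\mathbf K)=\max_{\alpha\ge0}\ \bigl(2\,\mathbf e^\top\alpha-\alpha^\top\mathbf K\alpha\bigr).$$
The blow-up $G[s]$ replaces each vertex by a clique of size $s$ and each edge by a complete bipartite graph. If $\mathbf K$ labels $G$, then $\mathbf K\otimes\mathbf J_s$ labels $G[s]$ and has the same SVM value.

## 2 Lovász $\vartheta$ function and LS labellings of subgraphs

By [12, Theorem 2.1], $\vartheta(G)=\min_{\mathcal K(G)}\omega$. The parameter $\vartheta^+(G)=\min_{\mathcal K^+(G)}\omega$ is the SVM form of Szegedy's variant of $\vartheta$ [17].

**Definition 2.1.** *An **LS** labelling of a graph $H$ with adjacency matrix $\mathbf A$ is a matrix $\mathbf I+\mathbf A/\rho$ with $\rho\ge\max\{1,-\lambda_{\min}(\mathbf A)\}$. The minimum of $\omega$ over the **LS** labellings of all spanning subgraphs of $G$ is $\beta(G)$.*

The condition $\rho\ge1$ is automatic when $H$ has an edge. Clearly $\vartheta\le\vartheta^+\le\beta\le n$. Luz and Schrijver [15] proved that arbitrary real edge weights in $\mathbf A$ recover $\vartheta$ exactly, so $\beta/\vartheta$ is the price of using only the weights $0$ and $1$. We know of no earlier study of this ratio.

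Optimizing the scale of $\alpha$ shows that $1/\omega(\mathbf K)$ is the minimum of $\mathbf p^\top\mathbf K\mathbf p$ over probability vectors $\mathbf p$. We will use the following facts. Part (c) is the minimax theorem, and (d) is SDP duality, which applies because $\mathbf I$ is feasible.

**Fact 2.1.**

- *(a) $\omega(\mathbf K)\ge|U|^2/\sum_{x,y\in U}K_{xy}$ for every nonempty vertex set $U$.*
- *(b) If $\mathbf K\succeq\mathbf J/t$, then $\omega(\mathbf K)\le t$. On block diagonal matrices $\omega$ is additive.*
- *(c) For every compact convex set $\mathcal C$ of labellings there is a probability vector $\mathbf p$ with $\mathbf p^\top\mathbf K\mathbf p\le1/\min_{\mathcal C}\omega$ for all $\mathbf K\in\mathcal C$.*
- *(d) If $\mathbf p^\top\mathbf K\mathbf p\le\gamma$ on $\mathcal K(G)$, there is $\mathbf Y\succeq\mathbf p\mathbf p^\top$ with $\operatorname{tr}\mathbf Y\le\gamma$ and $Y_{xy}=0$ on edges. The same holds for $\mathcal K^+(G)$ with $Y_{xy}\le0$ on edges.*

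Without edge deletion the loss can be linear. The graph $C_4[n/4]$ is covered by two cliques, so $\vartheta\le2$. Its degree is $3n/4-1$ and its least eigenvalue is $-n/4-1$. By (a), each of its own **LS** labellings has $\omega\ge n/4$.

**Theorem 2.1.** *Every graph $G$ on $n$ vertices satisfies $\vartheta^+(G)\le\vartheta(G)^2$ and*
$$\beta(G)\le34\sqrt{n\,\vartheta^+(G)}\le34\sqrt n\,\vartheta(G).$$

*Proof.* By Lovász's definition, some labelling is the Gram matrix of vectors $\mathbf u_i$ with $(\mathbf c^\top\mathbf u_i)^2\ge1/\vartheta$ for a unit vector $\mathbf c$. The vectors $\mathbf u_i\otimes\mathbf u_i$ give a nonnegative labelling. Projecting onto $\mathbf c\otimes\mathbf c$ gives $\|\sum_i\alpha_i\mathbf u_i\otimes\mathbf u_i\|\ge\mathbf e^\top\alpha/\vartheta$ for $\alpha\ge0$, so $\vartheta^+\le\vartheta^2$. This use of tensor squares is standard [14, 4].

Let $\mathbf N\in\mathcal K^+(G)$ have $\omega(\mathbf N)=t=\vartheta^+(G)$, and put $\Delta=n/t\ge1$. We first reduce its row sums. Let $\mathbf d\in(0,1]^n$ minimize $\frac12\mathbf d^\top\mathbf N\mathbf d-\Delta\sum_i\ln d_i$, and put $N'_{ik}=d_iN_{ik}d_k$. By the optimality conditions, the $i$th row sum of $\mathbf N'$ is at most $\Delta$, with equality if $d_i<1$.

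Split $\alpha\ge0$ as $\alpha'+\alpha''$, supported on $\{d_i<1\}$ and $\{d_i=1\}$ respectively. Cauchy–Schwarz gives
$$\alpha'^\top\mathbf N'\alpha'\ge\frac{(\mathbf e^\top\mathbf N'\alpha')^2}{\mathbf e^\top\mathbf N'\mathbf e}\ge\frac{(\mathbf e^\top\alpha')^2}{t}.$$
The same final bound holds for $\alpha''$, since $\mathbf N'$ and $\mathbf N$ agree on its support. The cross term is nonnegative, so $\omega(\mathbf N')\le2t$.

Next we round. For each edge $ik$ take a Bernoulli variable with mean $N'_{ik}$, together with the indicator vector $\mathbf v_{ik}$ of $\{i,k\}$. Since $\|\sum N'_{ik}\mathbf v_{ik}\mathbf v_{ik}^\top\|\le2\Delta$, Lemma 2.1 below applies with $\sigma^2\le4\Delta$. It selects a spanning subgraph with error at most $8\sqrt\Delta$.

Deleting the diagonal of the error matrix at most doubles its norm. The adjacency matrix $\mathbf A$ of the subgraph therefore satisfies $\mathbf A\succeq\mathbf N'-(16\sqrt\Delta+1)\mathbf I$. For $\rho=17\sqrt\Delta$ we obtain $\mathbf I+\mathbf A/\rho\succeq\mathbf N'/\rho\succeq0$. Hence $\beta(G)\le2t\rho=34\sqrt{nt}$. $\square$

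**Lemma 2.1.** [13, Theorem 1.4] *Let $\xi_i$ be independent real random variables with finite support, let $\mathbf v_i$ be vectors, and put $\sigma^2=\|\sum_i\operatorname{Var}(\xi_i)(\mathbf v_i\mathbf v_i^\top)^2\|$. Some outcome satisfies $\|\sum_i(\xi_i-\mathbb E\xi_i)\mathbf v_i\mathbf v_i^\top\|\le4\sigma$.*

## 3 Graphs where nonnegative labellings give only $\vartheta^2$

By Theorem 2.1, a ratio of order $\sqrt n$ requires $\vartheta^+=\Omega(\vartheta^2)$. We will need such graphs on only slightly more than $\vartheta^2$ vertices.

**Theorem 3.1.** *For every integer $j\ge2$ there is $C=C(j)$ such that the following holds for all sufficiently large powers of two $q$. There are a graph $F$ on $q^{2j+1}$ vertices and a matrix $\mathbf V\succeq0$ with*
$$\vartheta(F)\le Cq^j,\qquad V_{xx}\le Cq\ \text{ for all }x,\qquad V_{xy}\le-1\ \text{ on edges}.$$
*Consequently, for fixed $j$, $\vartheta(F)=\Theta(q^j)$ and $\vartheta^+(F)=\Theta(q^{2j})$.*

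*Proof.* Implied constants depend only on $j$. Put $r=2j+1$, and let $\chi(c)=(-1)^{\operatorname{Tr}c}$ be the canonical additive character of $\mathbb F_q$.

**A signed quadrature rule.** A multilinear polynomial of degree at most $j$ on $\{\pm1\}^r$ is determined by its values at the points with at most $j$ coordinates equal to $+1$. To see this, expand a nonzero polynomial in the variables $(1+z_i)/2$ and evaluate it at the support of a minimal monomial. Its mean is therefore a fixed linear combination of those values. Equivalently, there is a function
$$\varphi(\mathbf z)=1+\sum_{|S|>j}\varphi_S\,z_S,\qquad z_S=\prod_{i\in S}z_i,\tag{1}$$
that vanishes unless $\sum_iz_i\le-1$. Put $C_0=\sum_{|S|>j}|\varphi_S|$.

**Two auxiliary functions.** On $\mathbb F_q\times\mathbb F_q^k\times\mathbb F_q^k$ define
$$\Phi_k(a,p,p')=q^{-k}\sum_{\xi,\zeta\in\mathbb F_q^k}\chi(\xi\cdot p+\zeta\cdot p'+a^2\,\xi\cdot\zeta)=\begin{cases}\chi(p\cdot p'/a^2),&a\ne0,\\ q^k\,1[p=p'=0],&a=0,\end{cases}$$
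and $\Psi_k(a,p,p')=1[a=0]\,\chi(p\cdot p')$. Squaring is additive in characteristic two, so $\Phi_k$ is a nonnegative combination of characters. Every unnormalized Fourier coefficient of $\Psi_k$ is $\pm q^k$. Hence $\Psi_k+q^k1_{\{0\}}$ is also a nonnegative combination of characters.

The vertex set of $F$ is the group $\Gamma=\mathbb F_q\times\mathbb F_q^j\times\mathbb F_q^j$. For a function $h$ on $\Gamma$, let $[h]$ be the symmetric matrix with entries $h(x+y)$. Its eigenvalues are the unnormalized Fourier coefficients of $h$.

**Choosing signs.** For vectors $f_i,g_i\in\mathbb F_q^{j+1}$ $(i\in[r])$, with coordinates numbered $0,\dots,j$, write
$$M_S=\sum_{i\in S}f_ig_i^\top=\begin{pmatrix}m_S&b_S^\top\\ b'_S&B_S\end{pmatrix},\qquad c_S=m_S-b_S^\top B_S^{-1}b'_S=\frac{\det M_S}{\det B_S},\tag{2}$$
where $B_S$ is $j\times j$. By Lemma 3.1 below we can arrange that all $f_{i,1},g_{i,1}$ are nonzero and that, whenever $|S|>j$, the matrix $B_S$ is invertible and $\chi(c_S)\varphi_S\ge0$.

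For $x=(a,u,v)\in\Gamma$ put $s_i=f_i\cdot(a,u)$ and $s'_i=g_i\cdot(a,v)$. Define
$$z_i(x)=\begin{cases}\chi(s_is'_i/a^2),&a\ne0,\\ \chi(s_is'_i),&a=0.\end{cases}$$
For $|S|>j$, completing the square gives
$$\sum_{i\in S}s_is'_i=p\cdot p'+c_Sa^2,\qquad p=u+aB_S^{-\top}b_S,\quad p'=B_Sv+ab'_S.$$
The map $x\mapsto(a,p,p')$ is a linear automorphism of $\Gamma$. In these coordinates,
$$z_S=\chi(c_S)\bigl(\Phi_j-q^j1_{\{0\}}\bigr)+\Psi_j.$$
Substituting into (1) and using the choice of signs yields
$$[\varphi(\mathbf z)]=\mathbf J+\mathbf P+\mathbf E,\qquad\mathbf P\succeq0,\qquad\|\mathbf E\|\le2C_0q^j.\tag{3}$$
Here $\mathbf P$ collects the terms $|\varphi_S|\Phi_j$. Its diagonal is $C_0q^j$, and it vanishes at distinct vertices with the same first coordinate.

**The labelling.** Consider the subspaces $\Lambda_i=\{x:a=s_i=s'_i=0\}$ and their union $\Lambda$. Pairs with $x+y\in\Lambda$ need separate treatment. Let $\pi:\Gamma\to\mathbb F_q^{2j-2}$ delete the coordinates $a,u_1,v_1$. Since $f_{i,1}g_{i,1}\ne0$, it is injective on every coset of every $\Lambda_i$.

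Apply Lemma 3.2 below with $\nu=q^{2j-2}$ and $\epsilon=1/(2j-2)$. It gives a constant $\eta>0$, unit vectors $\mathbf w_k$ indexed by $\mathbb F_q^{2j-2}$, and a symmetric matrix $\mathbf W$ with $\|\mathbf W-\mathbf J\|\le q^j$. Moreover $W_{kl}=0$ unless $\mathbf w_k^\top\mathbf w_l\le-\eta$.

Put $\tilde W_{xy}=W_{\pi(x)\pi(y)}$. Obtain $\mathbf Y$ from $[\varphi(\mathbf z)]$ by replacing each entry with $x+y\in\Lambda$ by $\tilde W_{xy}$. Then $\mathbf Y$ has zero diagonal. The edges of $F$ are the pairs with $Y_{xy}\ne0$. By (3),
$$\mathbf Y=\mathbf J+\mathbf P+\mathbf E-C_0q^j\mathbf I-[1_\Lambda]\circ\mathbf E+[1_\Lambda]\circ(\tilde{\mathbf W}-\mathbf J).$$

By inclusion–exclusion, $1_\Lambda$ is a signed sum of fewer than $2^r$ indicators of subspaces, each contained in some $\Lambda_i$. Entrywise multiplication by the matrix of such an indicator keeps only the diagonal blocks indexed by its cosets. In the last two terms, these blocks are principal submatrices of $\mathbf E$ and of $\mathbf W-\mathbf J$ respectively. Both terms therefore have norm $O(q^j)$.

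It follows that $\mathbf Y\succeq\mathbf J-\tau\mathbf I$ for some $\tau=O(q^j)$. Then $\mathbf I+\mathbf Y/\tau\succeq\mathbf J/\tau$ is a labelling of $F$, and $\vartheta(F)\le\tau$.

**The matrix $\mathbf V$.** We have
$$z_i+2q1_{\Lambda_i}=(\Phi_1+\Psi_1+q1_{\{0\}})(a,s_i,s'_i),$$
so $[z_i+2q1_{\Lambda_i}]\succeq0$. Put $X_{xy}=\mathbf w_{\pi(x)}^\top\mathbf w_{\pi(y)}$ and
$$\mathbf V=\sum_{i=1}^r\Bigl([z_i+2q1_{\Lambda_i}]+\frac{2q+r+1}{\eta}\,[1_{\Lambda_i}]\circ\mathbf X\Bigr).$$
This matrix is positive semidefinite with diagonal $O(q)$. On an edge with $x+y\notin\Lambda$ we have $V_{xy}=\sum_iz_i(x+y)\le-1$. On an edge for which $x+y$ lies in exactly $k\ge1$ of the $\Lambda_i$, we have $X_{xy}\le-\eta$, and so $V_{xy}\le r-k(r+1)\le-1$.

Finally, let $\mathbf K\in\mathcal K^+(F)$. The inequality $\operatorname{tr}(\mathbf K\mathbf V)\ge0$ gives $\mathbf e^\top\mathbf K\mathbf e\le(1+Cq)|\Gamma|$. Hence $\vartheta^+(F)=\Omega(q^{2j})$, and $\vartheta^+\le\vartheta^2$ completes the proof. $\square$

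**Discussion:** The shift $\tau$ has order $\sqrt{|\Gamma|/q}$, which is smaller than the shift of order $\sqrt{|\Gamma|}$ that a random sign matrix would need. The saving comes from making every large eigenvalue in (3) positive. One-sided spectra from quadratic forms in characteristic two also underlie de Caen's equiangular lines [6]. The additional ingredient here is that the signs of all the large products $z_S$ can be prescribed at once. Gaps between $\vartheta$ and its sign-constrained variants are raised in [5] and studied in [4].

**Lemma 3.1.** *Fix $j\ge2$, $r=2j+1$, and a sign for each $S\subseteq[r]$ with $|S|>j$. For all large powers of two $q$, there are $f_i,g_i\in\mathbb F_q^{j+1}$ with $f_{i,1}g_{i,1}\ne0$ such that, for each such $S$, the matrix $B_S$ in (2) is invertible and $\chi(c_S)$ is the prescribed sign.*

*Proof.* Regard the coordinates of the $f_i,g_i$ as indeterminates over $\mathbb F_2$. For a nonempty family $\mathcal S$ of sets of size greater than $j$, we claim that
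$$N_{\mathcal S}=\sum_{S\in\mathcal S}\det M_S\prod_{S'\in\mathcal S\setminus\{S\}}\det B_{S'}$$
is a nonzero polynomial.

Choose $T\in\mathcal S$ maximal under inclusion. Restrict to the affine subspace on which $f_{i,1}=1$ for all $i$ and $\sum_{i\in T}g_{i,k}=0$ for $1\le k\le j$. There the first row of $B_T$ vanishes, so $N_{\mathcal S}$ equals $\det M_T\prod_{S\in\mathcal S\setminus\{T\}}\det B_S$. It suffices to make each factor nonzero separately.

- For $\det M_T$, choose $j+1$ indices of $T$. Let their $f_i$ form a basis. Let their $g_i$ be the standard basis vectors numbered $1,\dots,j$ together with the all-ones vector. Set the other $g_i$ to zero.
- For $\det B_S$, choose $j$ indices of $S$. Let their $f_i$, and likewise their $g_i$, form a basis in coordinates $1,\dots,j$. Set $g_i=0$ on the rest of $S$. An index of $T\setminus S$ is then available to meet the linear constraint.

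This proves the claim. The product of all $N_{\mathcal S}$, all $\det B_S$ with $|S|>j$, and all $f_{i,1}g_{i,1}$ is thus a nonzero polynomial whose degree depends only on $j$. For large $q$ it is nonzero at some point over $\mathbb F_q$. At that point the $c_S$ are linearly independent over $\mathbb F_2$.

The map $\lambda\mapsto(\operatorname{Tr}(\lambda c_S))_S$ is therefore onto, and for large $q$ each fibre contains a nonzero $\lambda$. Multiplying every $f_i$ by $\lambda$ multiplies every $c_S$ by $\lambda$, which gives any desired signs. $\square$

The next lemma combines moment matching on a half-line, familiar from lower bounds in learning theory such as [7], with vertex sampling from a geometric graph, as in [9]. We use the matrix Chernoff bound [18, Theorem 5.1.1]: independent random vectors $\mathbf y_k\in\mathbb R^m$ with $\|\mathbf y_k\|^2\le R$ satisfy
$$\mathbb E\Bigl\|\sum_k\mathbf y_k\mathbf y_k^\top\Bigr\|\le2\Bigl\|\sum_k\mathbb E\,\mathbf y_k\mathbf y_k^\top\Bigr\|+R\ln m.\tag{4}$$

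**Lemma 3.2.** *For every $\epsilon>0$ there is $\eta>0$ such that the following holds for all large $\nu$. There are unit vectors $\mathbf w_1,\dots,\mathbf w_\nu$ and a symmetric $\nu\times\nu$ matrix $\mathbf W$ with $\|\mathbf W-\mathbf J\|\le\nu^{1/2+\epsilon}$, where $W_{kl}=0$ unless $\mathbf w_k^\top\mathbf w_l\le-\eta$.*

*Proof.* Fix a positive multiple $h$ of $4$ with $4/\ln h<\epsilon$. Put $\eta=1/h$, $L=\lceil\ln\nu/(2\ln h)\rceil$ and $d=h^2L$. Let $Z$ be the coordinate sum of a uniform $\mathbf z\in\{\pm1\}^d$.

Take the nodes $t_i=-h(L+i)$ for $0\le i\le L$, with Lagrange polynomials $\ell_i$, and define
$$\psi(\mathbf z)=\sum_{i=0}^L\mathbb E[\ell_i(Z)]\,\frac{1[Z=t_i]}{\Pr(Z=t_i)}.$$
We have
$$|\ell_i(Z)|\le\binom Li\frac{(|Z|/h+2L)^L}{L!}\le2^Le^{|Z|/h+2L},\qquad\mathbb Ee^{|Z|/h}\le2e^{L/2}.$$
The entropy bound for binomial coefficients gives $\Pr(Z=t_i)\ge e^{-t_i^2/d}/(d+1)\ge e^{-4L}/(d+1)$. Thus $|\psi|\le B:=e^{8L}=O(\nu^{4/\ln h})$ for large $\nu$.

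By interpolation, $\mathbb E[\psi\,P(Z)]=\mathbb EP(Z)$ for every polynomial $P$ of degree at most $L$. Since $\mathbb E[z_S\mid Z]$ is a polynomial in $Z$ of degree $|S|$, the Fourier coefficients $\hat\psi(S)=\mathbb E[\psi z_S]$ equal $1$ at $S=\emptyset$ and vanish for $1\le|S|\le L$. For $L<|S|\le d/2$, symmetry and Parseval's identity give
$$\hat\psi(S)^2\le B^2\Big/\binom dL\le B^2h^{-2L}\le B^2/\nu.$$

Both $d$ and the nodes are multiples of $4$, so $\psi$ is supported on the subgroup $Q=\{\mathbf z:\prod_iz_i=1\}$. Every character of $Q$ is some $z_S$ with $|S|\le d/2$. Hence the function $\psi_0=\psi/2-1$ on $Q$ is bounded by $B$, and all its normalized Fourier coefficients have absolute value at most $B/\sqrt\nu$.

Sample $\mathbf x_1,\dots,\mathbf x_\nu$ independently and uniformly from $Q$. Put $\mathbf w_k=\mathbf x_k/\sqrt d$ and $W_{kl}=\psi(\mathbf x_k\circ\mathbf x_l)/2$. The support condition holds because $t_i/d\le-1/h$.

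To bound the norm, fix $U\subseteq[\nu]$ and let $\mathbf W_U$ be the $U\times U^c$ block of $\mathbf W-\mathbf J$. Given $(\mathbf x_l)_{l\notin U}$, its rows are independent and have squared norm at most $\nu B^2$. Their common second moment matrix $\Sigma$ is the Gram matrix of the vectors
$$\mathbf y_l=\bigl(\hat\psi_0(\gamma)\,\gamma(\mathbf x_l)\bigr)_\gamma\qquad(l\notin U),$$
where $\gamma$ runs over the characters of $Q$. These vectors are independent, with $\|\mathbf y_l\|^2\le B^2$ and $\mathbb E\,\mathbf y_l\mathbf y_l^\top\preceq(B^2/\nu)\mathbf I$. Two applications of (4) give
$$\mathbb E\|\Sigma\|\le(2+d)B^2,\qquad\mathbb E\|\mathbf W_U\|^2\le2\nu\,\mathbb E\|\Sigma\|+\nu B^2\ln\nu=O(\nu B^2\ln\nu).$$

The off-diagonal part of $\mathbf W-\mathbf J$ is four times the average over all $U$ of $\mathbf W_U$, padded with zeros. Its diagonal entries are $-1$. Therefore $\mathbb E\|\mathbf W-\mathbf J\|=O(B\sqrt{\nu\ln\nu})=o(\nu^{1/2+\epsilon})$. $\square$

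## 4 Graphs where every subgraph loses a factor $\sqrt n$

An **LS** labelling gives every retained edge the same weight $1/\rho$. We exploit this with a graph in two parts, one of which rules out large $\rho$ and the other small $\rho$.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every $n$, some graph $G$ on $n$ vertices has $\beta(G)\ge c\sqrt n\,\vartheta(G)$.*

*Proof.* Since $\beta\ge\vartheta$, we may assume that $n$ is large. Let $\delta$ be the constant of Lemma 4.1 below, and fix $j\ge2$ with $j+1>1/\delta$. Let $q$ be the largest power of two with $q^{2j+2}\le n/2$.

Let $G_1=F[q]$, where $F$ comes from Theorem 3.1. It has $n_1=q^{2j+2}=\Theta(n)$ vertices. Let $G_2$ be the graph of Lemma 4.1 on $n_2=n-n_1\ge n/2$ vertices, and let $G$ be the disjoint union of $G_1$ and $G_2$. Then
$$\vartheta(G)\le Cq^j+n^{1/4}=O(\sqrt n/q).$$
Let $\mathbf K=\mathbf I+\mathbf A/\rho$ be an **LS** labelling of a spanning subgraph $H$. It suffices to prove that $\omega(\mathbf K)=\Omega(n/q)$.

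*Case $\rho\ge q$.* Restrict $\mathbf K$ to $G_1$. Its entries inside the cliques of the blow-up, including the diagonal, sum to at most $n_1(1+q/\rho)\le2n_1$. The restriction has nonnegative inner product with $\mathbf V\otimes\mathbf J_q$. Its remaining entries, which are nonnegative, therefore sum to at most $2Cqn_1$. Fact 2.1(a) gives $\omega(\mathbf K)\ge n_1/(2+2Cq)$.

*Case $\rho<q$.* Write $\mathbf K$ as the Gram matrix of unit vectors $\mathbf u_x$. Suppose that a vertex $x$ of $G_2$ has a set $U$ of $d=\lceil3\rho q\rceil$ neighbours in $H$. If $U$ spans $m$ edges of $H$, then
$$\frac{d^2}{\rho^2}=\Bigl(\mathbf u_x^\top\sum_{y\in U}\mathbf u_y\Bigr)^2\le\Bigl\|\sum_{y\in U}\mathbf u_y\Bigr\|^2=d+\frac{2m}{\rho}.$$
Hence $2m\ge d(d/\rho-\rho)\ge2qd$. But $d\le3q^2\le n_2^\delta$, so Lemma 4.1 gives $m=O(d\ln n)$. This is a contradiction for large $n$.

Every vertex of $G_2$ thus has fewer than $3\rho q$ neighbours in $H$. The corresponding rows of $\mathbf K$ sum to at most $1+3q$, and $\omega(\mathbf K)\ge n_2/(1+3q)$. $\square$

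The graph $G_2$ is a randomized graph product of the kind used by Feige [8], Alon and Szegedy [3] and Balla [4]. We need it to be sparse on all vertex sets up to a polynomial size. For this we use three known results.

**Fact 4.1.**

- [10] *There is $\gamma<1$ with the following property. If $D$ is a large multiple of $4$ and $\mathcal A,\mathcal B\subseteq2^{[D]}$ satisfy $|A\cap B|\ne D/4$ for all $A\in\mathcal A$ and $B\in\mathcal B$, then $|\mathcal A||\mathcal B|\le(4\gamma)^D$.*
- [11] *If $T$ is a $k$-regular bipartite graph on $h$ vertices and $G_0$ is any graph, with loops allowed, then $\hom(T,G_0)\le\hom(K_{k,k},G_0)^{h/(2k)}$.*
- [16] *For every $k$ there is $c_k$ such that every graph with $h\ge2$ vertices and at least $c_kh\ln h$ edges has a $k$-regular subgraph.*

**Lemma 4.1.** *There are $\delta,C'>0$ such that, for all large $n$, some graph on $n$ vertices has $\vartheta\le n^{1/4}$ and has at most $C'|U|\ln n$ edges inside every set $U$ of at most $n^\delta$ vertices.*

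*Proof.* Let $\Omega$ consist of the vectors in $\{\pm D^{-1/2}\}^D$ with coordinate sum zero, and put $k=|\Omega|\ge2^D/(D+1)$. Let $G_0$ be the graph on $\Omega$, with loops, that joins nonorthogonal vectors. Two vectors are orthogonal exactly when their positive supports meet in $D/4$ points. Summing over the possible images of the two sides of $K_{k,k}$ gives
$$\hom(K_{k,k},G_0)\le4^k(4\gamma)^{Dk}.$$
Let $T$ be a $k$-regular bipartite graph on $h$ vertices. A uniformly random map from $T$ to $G_0$ is then a homomorphism with probability at most $(2(D+1)\gamma^{D/2})^h$. Fix $D$ so large that this is at most $D^{-12h}$.

Put $\ell=\lfloor\ln n/(4\ln D)\rfloor$. Give each of the $n$ vertices the tensor product $\mathbf u_x$ of $\ell$ independent uniform members of $\Omega$, and join two vertices if their vectors are not orthogonal. The unit vectors $\mathbf u_x\mathbf u_x^\top$ label this graph. Each has inner product $D^{-\ell/2}$ with the unit vector $D^{-\ell/2}\mathbf I$, so $\vartheta\le D^\ell\le n^{1/4}$.

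A specified copy of $T$ appears with probability at most $D^{-12h\ell}\le n^{-2h}$. There are at most $n^hh^{kh}$ possible $k$-regular graphs on $h$ of the vertices. With $\delta=1/(2k)$, the probability that a bipartite one appears for some $h\le n^\delta$ is at most $\sum_{h\ge1}n^{-h/2}<1$.

Choose an outcome in which none appears. Every graph has a bipartite subgraph with at least half its edges, so the last part of Fact 4.1 gives the result with $C'=2c_k$. $\square$

**Discussion:** Theorem 4.1 cannot be deduced from any gap between signed and nonnegative labellings, as the next claim shows. Its proof begins by passing to a vector-colourable subset, in the manner of Alon and Kahale [2].

**Claim 4.1.** *The maximum of $\vartheta^+(G)/\vartheta(G)$ over graphs on $n$ vertices is $o(\sqrt n)$.*

*Proof.* Suppose that $\vartheta^+\ge c\sqrt n\,\vartheta$ for a fixed $c>0$ and arbitrarily large $n$. From $\vartheta^+\le\min\{n,\vartheta^2\}$ we get $\vartheta\le\sqrt n/c$ and $\vartheta^+\ge c^2n$. Take $\mathbf p$ and $\mathbf Y$ from Fact 2.1(c,d) for $\mathcal K^+(G)$, so that $\|\mathbf p\|^2\le\operatorname{tr}\mathbf Y\le1/(c^2n)$.

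By Cauchy–Schwarz, at least $c^2n/4$ vertices have $p_x\ge1/(2n)$. By Markov's inequality, a set $U$ of at least $c^2n/8$ of them also have $Y_{xx}\le8/(c^4n^2)$. On $U$, the matrix $\mathbf V=(c^4n^2/8)(\mathbf Y-\mathbf p\mathbf p^\top)$ is positive semidefinite with diagonal at most $1$. Its entries on edges are at most $-a$, where $a=c^4/32$.

Let $\mathbf K$ be an optimal labelling, restricted to $U$. The inequality $\operatorname{tr}((\mathbf K\circ\mathbf K)\mathbf V)\ge0$ gives $\sum_{x\ne y}K_{xy}^2\le n/a$. For $\lambda>0$, the entrywise exponential of $\lambda\mathbf V$ dominates $\mathbf J$ in the semidefinite order. Hence
$$\frac{|U|^2}{\vartheta}\le\sum_{x,y\in U}K_{xy}\le\sum_{x,y\in U}K_{xy}e^{\lambda V_{xy}}\le ne^\lambda+e^{-\lambda a}n^{3/2}a^{-1/2}.$$
The left side is $\Omega(n^{3/2})$. For $e^\lambda=n^{1/4}$ the right side is $o(n^{3/2})$, a contradiction. $\square$

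## 5 Common orthogonal labellings

**Problem definition** Let $G^{(1)},\dots,G^{(M)}$ be graphs on the same $n$ vertices, with union $G$. The MKL relaxation of [12] minimizes $\omega(\sum_m\delta_m\mathbf K^{(m)})$ over probability vectors $\delta$, where $\mathbf K^{(m)}$ labels $G^{(m)}$. Its value is an upper bound on $\vartheta(G)$.

One may try to improve this relaxation by choosing the graphs or by choosing their labellings. We first allow any number of subgraphs and keep **LS** labellings. The bound in terms of $\vartheta^+$ that one subgraph achieves in Theorem 2.1 then remains optimal in the following range.

**Theorem 5.1.** *For every $n$ and $\sqrt n\le t\le n$ there is a graph $G$ on $n$ vertices with $\vartheta^+(G)=O(t)$ such that every convex combination of **LS** labellings of spanning subgraphs has $\omega\ge\sqrt{nt}/6$.*

*Proof.* If $n/t<16$, take the edgeless graph. Otherwise let $R=2^k$ be largest subject to $R\le\sqrt{n/t}$, $k\ge2$ and $3\nmid k$. Alon [1] constructed a triangle-free regular graph $T$ on $R^3$ vertices, with degree between $R^2/8$ and $R^2/4$ and least eigenvalue at least $-O(R)$. Fact 2.1(b), applied to its **LS** labelling, gives $\vartheta^+(T[R])=O(R^2)$.

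Let $G$ consist of $\lfloor n/R^4\rfloor$ disjoint copies of $T[R]$ and one clique on the remaining vertices. Then $\vartheta^+(G)=O(n/R^2)=O(t)$, and the copies cover at least $n/2$ vertices.

We show that every **LS** labelling of a subgraph has average row sum at most $3R$ on each copy. This property passes to convex combinations, so Fact 2.1(a) will give $\omega\ge n/(6R)\ge\sqrt{nt}/6$. Let $\mathbf u_x$ be the Gram vectors of the labelling.

If $\rho\ge R$, let $\mathbf w_v$ be the sum of the $\mathbf u_x$ over the clique replacing $v$. Then $\|\mathbf w_v\|^2\le2R$. The vectors $\mathbf w_{v'}$ with $v'$ adjacent to $v$ are pairwise orthogonal, because $T$ is triangle-free. Hence $\sum_{v'\sim v}\mathbf w_v^\top\mathbf w_{v'}\le R^2$, and the average row sum is at most $2+R$.

If $\rho<R$, suppose that $x$ has $d$ neighbours in the subgraph outside its own clique. They lie in pairwise nonadjacent cliques. As in Theorem 4.1 we get $(d/\rho)^2\le d(1+R/\rho)$, so $d/\rho\le2R$. The clique of $x$ contributes at most $R$ more to its row sum. $\square$

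We now prescribe the graphs and allow arbitrary labellings.

**Theorem 5.2.** *For any graphs $G^{(1)},\dots,G^{(M)}$ on the same $n$ vertices, with union $G$,*
$$\mu:=\min_{\delta}\ \min_{\mathbf K^{(m)}\in\mathcal K(G^{(m)})}\omega\Bigl(\sum_m\delta_m\mathbf K^{(m)}\Bigr)\le n^{1-1/M}\vartheta(G)^{1/M}.$$
*For all positive integers $t,k,M$, equality holds for some graphs with $n=tk^M$ and $\vartheta(G)=t$.*

*Proof.* The feasible kernels form the convex hull of the sets $\mathcal K(G^{(m)})$. Fact 2.1(c,d) gives a probability vector $\mathbf p$ and matrices $\mathbf Y^{(m)}\succeq\mathbf p\mathbf p^\top$, where $\mathbf Y^{(m)}$ has trace at most $1/\mu$ and vanishes on the edges of $G^{(m)}$. Restrict to the support of $\mathbf p$.

As in Lovász's product argument [14], form $\mathbf Z=\mathbf Y^{(1)}\circ\dots\circ\mathbf Y^{(M)}$. It vanishes on the edges of $G$ and dominates $(p_x^Mp_y^M)_{x,y}$ in the semidefinite order. Put $\alpha_x=p_x^{2M}/Z_{xx}$. Scaling row and column $x$ of $\mathbf Z$ by $p_x^M/Z_{xx}$ gives a matrix with diagonal $\alpha$ that dominates $\alpha\alpha^\top$ and vanishes on edges.

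Thus $\alpha^\top\mathbf K\alpha\le\mathbf e^\top\alpha$ for all $\mathbf K\in\mathcal K(G)$, and so $\vartheta(G)\ge\mathbf e^\top\alpha$. Hölder's inequality now gives
$$1=\sum_xp_x=\sum_x\Bigl(\alpha_x\prod_mY^{(m)}_{xx}\Bigr)^{1/(2M)}\le\vartheta(G)^{1/(2M)}\,\mu^{-1/2}\,n^{1/2-1/(2M)},$$
which is the stated bound.

For equality take the vertex set $[t]\times[k]^M$. Join two vertices in $G^{(m)}$ if they agree in the $[t]$ coordinate and differ in the $m$th of the other coordinates. The union consists of $t$ disjoint cliques, so $\vartheta(G)=t$. Each $G^{(m)}$ splits into $k$ independent sets of size $n/k$. By the triangle inequality, each of its labellings has $\mathbf e^\top\mathbf K\mathbf e\le(k\sqrt{n/k})^2=kn$. Hence $\mu\ge n/k=n^{1-1/M}t^{1/M}$. $\square$

## 6 Conclusion

Deleting edges before solving the SVM lowers the worst-case loss of the **LS** labelling from order $n$ to order $\sqrt n$, and no rule for choosing the subgraph and $\rho$ can do better. The constant in our lower bound is very small, and we have not tried to optimize it. Our examples all have polynomially large $\vartheta$. We do not know whether $\beta$ can have order $\sqrt n$ while $\vartheta$ stays bounded.
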